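# A Short Proof of a Corrected Welfare Guarantee for Online Community Energy Storage Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the online scheduling of a community energy storage (CES) system whose users can cancel one another's charging and discharging. Tucker and Alizadeh state that their pricing algorithm is $\alpha$-competitive on every sequence of small requests, where $\alpha$ is logarithmic in the range of valuations. This statement is false. We give sequences with $\alpha<7.2$ on which their algorithm, and every online algorithm that respects the CES limits, loses an arbitrarily large factor. We then prove a corrected guarantee in three elementary steps, for small, lossless requests with bounded valuations. It gives the original constant $\alpha$ for the original algorithm when neither its allocation nor the offline optimum uses cancellation. A modified algorithm achieves $\alpha$ on every such sequence against allocations whose gross power obeys the limits. Against the unrestricted optimum, the power term of $\alpha$ is multiplied by the energy-to-power ratio of the CES. For wide valuation ranges, this is optimal up to a constant.

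## I. Introduction

A community energy storage system lets neighboring consumers share one battery. Its manager receives requests to charge, hold and discharge energy, and must answer each before seeing the next. Sharing brings a particular advantage: if one user charges while another discharges, only the difference counts against the power limits.

Tucker and Alizadeh [1] proposed the algorithm CommunityEnergyScheduling for this problem. Its prices are exponential in the reserved energy and the net power. Their Theorem 1 asserts that, for small requests, the offline optimal welfare is at most

$$\alpha=\max\{\alpha_e,\alpha_{c,d}\},\qquad \alpha_e=2\ln\frac{6U_e}{L_e},\qquad \alpha_{c,d}=2\ln\frac{6U_{c,d}}{L_{c,d}}$$

times the welfare of the algorithm. Here $U$ and $L$ bound the value per unit of each resource. Their proof uses a Fenchel dual, two differential allocation-payment relationships and five lemmas.

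### A. Main Contributions

The theorem of [1] cannot be proved at full strength, because cancellation makes it false. This paper gives a short proof of a corrected version and shows why each correction is needed. The positive results assume the model of Section II, including bounded valuations and small requests.

- *A Three-Step Proof:* Theorem 1 bounds the offline welfare on every request sequence, with two explicit quantities accounting for cancellation. The proof uses no dual program, differential relationship or outside result. Without cancellation, it gives exactly $\alpha$ for the unchanged algorithm (Corollary 1).
- *Fewer Side Assumptions:* An explicit size bound replaces infinitesimal requests. We do not need $U_c/L_c=U_d/L_d$. Nor do we need the assumption in the proof of [1, Lemma 3] that the initial dual objective is at most half the optimum.
- *A Repair That Allows Cancellation:* Quoting each resource at its highest price so far, and checking the limits, gives a guarantee against the unrestricted optimum. The power term of $\alpha$ is multiplied by the energy-to-power ratio (Corollary 1).
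- *Necessity of the Corrections:* No online algorithm that respects the limits achieves $\alpha$ against the unrestricted optimum (Theorem 2). The original algorithm can miss $\alpha$ even against an allocation without cancellation (Theorem 3).

Section I-B reviews earlier work and Section II fixes the model. Section III states the algorithms and the guarantee, which is proved in the Appendix. Section IV gives the counterexamples.

### B. Related Works

Exponential prices for online admission go back to Awerbuch, Azar and Plotkin [2]. Bartal, Gonen and Nisan [3] use them as posted prices in combinatorial auctions. The skeleton of our proof comes from these papers: bound the optimum by utilities and final prices, then pay for the growth of prices with revenue. Primal-dual treatments include [4] and [5], and [1] builds on the latter. Requests that occupy a resource for an interval are studied in [6], and [7] gives a short primal-dual analysis of that setting. All of these works have nonnegative demands, so their prices never fall. The batches of increasing value in Theorem 2(b) follow the standard online knapsack lower bound [8].

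Apart from [1], the nearest works are two that allow resources to be returned. Azar et al. [9] obtain logarithmic ratios for bundle trading against a weakened benchmark, and show that the weakening is necessary. Bienkowski et al. [10] obtain a logarithmic ratio for one knapsack with signed items of equal value. They also remark that negative items appear to obstruct the primal-dual method. In both models the offline solution must be feasible after every request. In [1], only its final allocation must be feasible, and Theorem 2 exploits this difference.

## II. System Model

### A. Charging and Discharging Schedules

Time is divided into slots $t=1,\dots,T$, and power is measured in energy per slot. Requests $n=1,\dots,N$ arrive in order, with $N$ unknown. Request $n$ offers a finite set $\mathcal S_n$ of schedules, of which the manager may grant at most one. Schedule $s$ has a value $v_{ns}>0$, a capacity profile $i_{nse}(t)\ge0$, and a power profile $i_{nsc}(t)$ that is positive for charging and negative for discharging.

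As in the examples of [1], a schedule is lossless and reserves capacity for the energy it moves:

$$\sum_t i_{nsc}(t)=0,\qquad |i_{nsc}(t)|\le i_{nse}(t).\tag{1}$$

We use (1) for Corollary 1, but Theorem 1 does not need it.

### B. CES Constraints

Let $y_e(t)$ and $y_c(t)$ be the sums of the granted capacity and power profiles. Each slot supplies three resources:

| Resource $j$ | Limit $C_j$ | Load $y_j$ | Demand $a_{ns,j}$ |
|---|---|---|---|
| $(e,t)$ | $\hat E$ | $y_e(t)$ | $i_{nse}(t)$ |
| $(c,t)$ | $\hat P_c$ | $y_c(t)$ | $\max\{i_{nsc}(t),0\}$ |
| $(d,t)$ | $\hat P_d$ | $-y_c(t)$ | $\max\{-i_{nsc}(t),0\}$ |

An allocation is *feasible* if $y_j\le C_j$ for all $j$. The demand vector $a_{ns}$ is nonnegative, and granting the schedule raises $y_j$ by at most $a_{ns,j}$.

### C. Charging and Discharging Cancellation

An allocation $x$ *uses cancellation* if, in some slot, one of its schedules charges and another discharges. Let $g(x)$ be the sum of its demand vectors. Its *gross power factor* is

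$$\gamma(x)=\max_t\max\left\{\frac{g_{(c,t)}(x)}{\hat P_c},\ \frac{g_{(d,t)}(x)}{\hat P_d}\right\}.$$

A feasible allocation without cancellation has $\gamma(x)\le1$.

### D. Offline and Online Problem

The welfare $W(x)$ is the total value of the schedules in $x$. We write $OPT$ for its maximum over feasible allocations and $ALG$ for the welfare of an online algorithm.

The manager knows constants $0<L_r\le U_r$ for $r\in\{e,c,d\}$. Put $\lambda_r=\ln(6U_r/L_r)$, and let $L_j,U_j,\lambda_j$ denote the constants for the type of resource $j$. Every schedule satisfies two assumptions.

*Bounded valuations:*

$$3L_r\sum_t a_{ns,(r,t)}\le v_{ns}\ \text{ for each } r,\qquad v_{ns}\le U_j\,a_{ns,j}\ \text{ whenever } a_{ns,j}>0.\tag{2}$$

For energy, these are the bounds defined in [1, (13)–(14)]. That paper leaves the power bounds implicit, and we define them in the same way.

*Small requests:*

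$$e^{\lambda_j a_{ns,j}/C_j}\le\tfrac65\quad\text{for all } j.\tag{3}$$

This makes the smallness assumption of [1] quantitative. Finally, set $\alpha_e=2\lambda_e$, $\alpha_{c,d}=2\max\{\lambda_c,\lambda_d\}$ and $\alpha=\max\{\alpha_e,\alpha_{c,d}\}$. These are the constants of [1] when $\lambda_c=\lambda_d$.

## III. Online CES Scheduling Heuristics

### A. Online Scheduling via Price Updates

Let $y^n_j$ be the load after request $n$, with $y^0_j=0$. The prices of [1] and their running maxima, which we call *peak prices*, are

$$p^n_j=\frac{L_j}{6}\,e^{\lambda_j y^n_j/C_j},\qquad \bar p^{\,n}_j=\max_{0\le m\le n}p^m_j.\tag{4}$$

A full resource has price $U_j$. By (3), one request raises a price by at most 20%.

**Algorithm 1: CommunityEnergyScheduling [1].** For each request $n$:

1. Quote each schedule at
$$\tilde p_{ns}=p^{n-1}\cdot a_{ns}-\sum_t\Big(a_{ns,(c,t)}\,p^{n-1}_{(d,t)}+a_{ns,(d,t)}\,p^{n-1}_{(c,t)}\Big).\tag{5}$$
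2. Set $u_n=\max\{0,\max_s(v_{ns}-\tilde p_{ns})\}$.
3. If $u_n>0$, grant a maximizing schedule at its quote. Otherwise deny the request.

Expression (5) is the payment $\sum_t[i_{nse}(t)p_e(t)+i_{nsc}(t)(p_c(t)-p_d(t))]$ of [1] in our notation.

The algorithm may be run with a *limit check*, which first discards every schedule that would make the current allocation infeasible. If none remains, then $u_n=0$. The check guarantees feasibility. Our welfare bounds for Algorithm 1 hold with or without it, with (4) applied to all loads.

**Algorithm 2: PeakPriceScheduling.** Run Algorithm 1 with the limit check, replacing (5) by $\tilde p_{ns}=\bar p^{\,n-1}\cdot a_{ns}$.

Algorithm 2 still tracks net loads, so cancellation frees power for later users. However, cancellation never lowers a quote.

### B. Performance Guarantee

Both algorithms satisfy

$$\tilde p_{ns}\le\bar p^{\,n-1}\cdot a_{ns}.\tag{6}$$

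The *total discount* $R$ is the sum of $\bar p^{\,n-1}\cdot a_{ns}-\tilde p_{ns}$ over the granted schedules.

**Theorem 1.** *Assume (2) and (3). For either algorithm, every request sequence and every feasible allocation $x$,*

$$W(x)\le\tfrac9{10}\max\{\alpha_e,\ \gamma(x)\,\alpha_{c,d}\}\,(ALG+R).$$

*Proof.* The Appendix gives the three steps in full. Each value is bounded by the user's utility and the final peak prices. The growth of the peak prices is bounded by payments and discounts. Summing over $x$ gives the result. ∎

**Corollary 1.** *Assume (1)–(3). Consider any run of Algorithm 2, or any run of Algorithm 1 whose allocation uses no cancellation.*

*(a) Every feasible $x$ with $\gamma(x)\le1$ satisfies $W(x)\le\alpha\,ALG$. In particular, $OPT\le\alpha\,ALG$ if some optimal allocation uses no cancellation.*

*(b) With no restriction on the optimum,*

$$OPT\le\max\left\{\alpha_e,\ \frac{\hat E}{\min\{\hat P_c,\hat P_d\}}\,\alpha_{c,d}\right\}ALG.$$

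The corollary is also proved in the Appendix. Part (a) gives the conclusion of [1, Theorem 1] whenever each slot is requested in only one direction, as with midday charging and evening discharging.

## IV. Adversarial Examples

We give two examples. The first shows that the benchmark or the ratio in [1] must change. The second shows that changing the benchmark alone is insufficient.

A *unit request* $(t,t')$, with $t<t'$, arrives in slot $t$ and offers one schedule. It charges one unit at $t$, discharges it at $t'$, and reserves one unit of capacity in slots $t,\dots,t'$. It satisfies (1).

Both examples have $\hat P_c=\hat P_d=\hat P$, $L_c=L_d=1/3$ and $U_e=U_c=U_d=U$. Algorithm 1 therefore quotes a unit request at

$$\sum_{\tau=t}^{t'}p_{(e,\tau)}+q(y_c(t))-q(y_c(t')),\qquad q(y)=\frac{(18U)^{y/\hat P}-(18U)^{-y/\hat P}}{18}.\tag{7}$$

The function $q$ is odd and increasing.

Call an online algorithm *safe* if its allocation is feasible after every decision. Since the sequence may end at any time, every algorithm that guarantees a feasible final allocation is safe.

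### A. Intuitive Example

**Theorem 2.** *Let $m\ge2$ and $k\ge20$ be integers, and let $\hat P=k$ and $\hat E=2mk$.*

*(a) There is a sequence of unit requests satisfying (1)–(3), with $\alpha=2\ln36<7.2$, on which Algorithm 1 and every safe algorithm have $OPT>(m/2)\,ALG$.*

*(b) There are valuation bounds, depending only on $m$, with the following property for all sufficiently large $k$. Every safe algorithm, even a randomized one, has competitive ratio at least $\alpha\hat E/(24\hat P)$ over sequences satisfying (1)–(3).*

*Proof.* (a) Let $T=2m$ and $k_t=k\min\{t,2m-t\}$. In each slot $t=1,\dots,2m-1$, submit $k_t$ requests $(t,t+1)$ of value 1. The exact valuation bounds are $L_e=1/6$, $L_c=L_d=1/3$ and $U=1$. Thus $\alpha=2\ln36$, and (3) holds because $k\ge20$.

Granting every request gives $y_c(t)=k_t-k_{t-1}=\pm k$ and $y_e(t)=k_t+k_{t-1}\le2mk$. This is feasible, so $OPT=\sum_tk_t=km^2$.

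Suppose an online algorithm grants $z_t$ requests in slot $t$. At the end of that slot, $y_c(t+1)=-z_t$. A safe algorithm therefore has $z_t\le k$.

Algorithm 1 has $z_t\le k$ even without the limit check. Put $z_0=0$ and assume inductively that $z_{t-1}\le k$. Once $k$ requests have been granted in slot $t$, the quote (7) is at least

$$\tfrac2{36}+q(k-z_{t-1})+q(k)\ \ge\ \tfrac1{18}+1-\tfrac1{324}\ >\ 1,$$

so the remaining requests of that slot are denied. In all cases, $ALG\le(2m-1)k<(2/m)\,OPT$.

(b) Choose an integer $K$ with $2^K\ge36m$. Keep the lower bounds $L_r$ and set $U=m2^K$. Then $\alpha=2\ln(36m2^K)<3K$, and (3) holds for large $k$.

For $\ell=1,\dots,K$, form sequence $\ell$ by replacing the requests of slot $m$ with batches $i=1,\dots,\ell$. Batch $i$ consists of $mk$ requests $(m,m+1)$ of value $m2^i$. Granting batch $\ell$ and all requests of the other slots shows that $OPT_\ell\ge km^22^\ell$.

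Let $w_i$ be the expected number of requests granted from batch $i$. It is the same for all $\ell\ge i$, and safety on sequence $K$ gives $\sum_iw_i\le k$. The other slots contribute at most $2mk$ to the welfare, so

$$\sum_{\ell=1}^K2^{-\ell}\,\mathbb E[ALG_\ell]\le\sum_{\ell=1}^K2^{-\ell}\Big(2mk+m\sum_{i\le\ell}2^iw_i\Big)\le4mk.$$

Meanwhile $\sum_\ell2^{-\ell}OPT_\ell\ge Kkm^2$. The competitive ratio is therefore at least $Km/4>\alpha m/12=\alpha\hat E/(24\hat P)$. ∎

For $m\ge15$, part (a) contradicts [1, Theorem 1] while meeting all of its side assumptions. The requests become arbitrarily small relative to the limits as $k$ grows, and $U_c/L_c=U_d/L_d$. The initial dual objective is $\sum_jC_jp^0_j=km(m+2)/9\le OPT/2$. Another convention for the power bounds would not help any safe algorithm, since all requests are time shifts of one fixed request.

Part (b) matches Corollary 1(b) to within a factor of 24.

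### B. Additional Example

**Theorem 3.** *For every integer $h\ge100$, there is an instance satisfying (1)–(3), with $\alpha=2\ln(324h^2(h+1))$, and a feasible allocation $x$ without cancellation, on which Algorithm 1 has*

$$W(x)/ALG=(h-1)/2>\alpha.$$

*Proof.* Set $\hat P=2h$, $\hat E=h^2(h+1)$, $M=h+18h^3$ and $T=M+h$. In each slot $t=1,\dots,M$, submit the following requests in order:

1. The $h$ *shifts* $(t,t+1),\dots,(t,t+h)$. Each has value $18h^2$ if $t\le h$, and value 1 otherwise.
2. If $t>h$, a further $2h$ *probes* $(t,t+1)$, each of value $h-1$.

The exact bounds are $L_e=1/(3(h+1))$, $L_c=L_d=1/3$ and $U=18h^2$. They give the stated $\alpha$ and $q(h)=h-1/(324h)$. For $h\ge100$, condition (3) holds, $\lambda_e\le h$, and $\alpha<(h-1)/2$.

We show by induction that Algorithm 1 grants every shift and denies every probe. Any set of shifts has $|y_c(t)|\le h$ and $y_e(t)\le h(h+1)=\hat E/h$. Hence the limit check discards nothing. Also, the energy part of each quote is at most $e^{\lambda_e/h}/18<1$.

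For $t\le h$, a shift is quoted below $1+2q(h)<18h^2$ and is granted.

For $t>h$, the earlier shifts leave $y_c(t+i)=-(h-i)$ for $0\le i\le h$. (This is the stationary staircase of Bulgarian solitaire.) The $i$th shift then sees

$$y_c(t)=-(h-i+1)<y_c(t+i).$$

The power part of its quote is negative, so it is granted. After all $h$ shifts, $y_c(t)=0$ and $y_c(t+1)=-h$. Each probe is quoted above $q(h)>h-1$ and is denied. This completes the induction, and

$$ALG=h^2\cdot18h^2+(M-h)h=36h^4.$$

Let $x$ consist of the probes submitted in even slots. It is feasible, uses no cancellation, and has $W(x)=9h^3\cdot2h(h-1)=18h^4(h-1)$. ∎

This example also locates the gap in [1]. Lemma 3 there applies weak duality to the utilities $u_n$ and the final prices. That step requires $v_{ns}$ to be at most $u_n$ plus the quote at the final prices. Take a probe from a slot $t$ with $h<t<M$. It has $u_n=0$ and value $h-1$, but both of its slots end with zero net power, so its final quote is below 1. The final dual solution is therefore infeasible.

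## V. Conclusion

For small, lossless requests with bounded valuations, a short argument with peak prices recovers the guarantee of [1] when cancellation is absent. With cancellation, that guarantee fails in general for every safe online algorithm. Quoting peak prices restores it against allocations whose gross power obeys the limits. Against the unrestricted optimum, a factor proportional to the energy-to-power ratio is unavoidable in the worst case.

## References

[1] N. Tucker and M. Alizadeh, "An online scheduling algorithm for a community energy storage system," arXiv:2110.02396, 2021.

[2] B. Awerbuch, Y. Azar, and S. Plotkin, "Throughput-competitive on-line routing," in *Proc. IEEE FOCS*, 1993, pp. 32–40.

[3] Y. Bartal, R. Gonen, and N. Nisan, "Incentive compatible multi unit combinatorial auctions," in *Proc. TARK*, 2003.

[4] Z. Huang and A. Kim, "Welfare maximization with production costs: A primal dual approach," in *Proc. ACM-SIAM SODA*, 2015.

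[5] X. Zhang, Z. Huang, C. Wu, Z. Li, and F. C. M. Lau, "Online auctions in IaaS clouds: Welfare and profit maximization with server costs," *IEEE/ACM Trans. Netw.*, vol. 25, pp. 1034–1047, 2017.

[6] B. Sun, L. Yang, M. Hajiesmaili, A. Wierman, J. C. S. Lui, D. Towsley, and D. H. K. Tsang, "The online knapsack problem with departures," arXiv:2209.11934, 2022.

[7] Y. Amidu, K. Elbassioni, and A. F. Gabor, "Online multiple resource allocation problems with departures via the primal-dual approach," arXiv:2510.04737, 2025.

[8] Y. Zhou, D. Chakrabarty, and R. Lukose, "Budget constrained bidding in keyword auctions and online knapsack problems," in *Proc. WINE*, 2008.

[9] Y. Azar, N. Buchbinder, R. Levin, and O. Vardi, "Competitive bundle trading," arXiv:2507.23047, 2025.

[10] M. Bienkowski, J. Dallot, D. Danelski, M. Pacut, and S. Schmid, "Competitive transaction admission in PCNs: Online knapsack with positive and negative items," arXiv:2604.08205, 2026.

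## Appendix

The proofs use the following notation.

| Symbol | Meaning |
|---|---|
| $b_n$ | Demand vector granted to request $n$ (zero if denied) |
| $B$ | $\sum_n\bar p^{\,n-1}\cdot b_n$, the total of payments and discounts |
| $g$ | $g(x)$, the total demand of the comparison allocation |
| $\beta$ | $\max\{\alpha_e,\gamma(x)\alpha_{c,d}\}$ |

**Theorem 1** (Repeated). *Assume (2) and (3). For either algorithm, every request sequence and every feasible allocation $x$, we have $W(x)\le\frac9{10}\beta\,(ALG+R)$.*

*Proof. Step 1: peak prices cover every value.* For all $n$ and $s\in\mathcal S_n$,

$$v_{ns}\le u_n+\tfrac65\,\bar p^{\,N}\cdot a_{ns}.\tag{8}$$

If $s$ was not discarded, this follows from $v_{ns}\le u_n+\tilde p_{ns}$ and (6). If it was discarded, then $y^{n-1}_j\le C_j<y^{n-1}_j+a_{ns,j}$ for some $j$. By (3) and (4), $U_j\le\frac65p^{n-1}_j$, and so $v_{ns}\le U_ja_{ns,j}$ gives (8).

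*Step 2: payments and discounts cover the growth of peak prices.* Put $\xi=\lambda_jb_{n,j}/C_j$. Request $n$ multiplies $p_j$, and hence $\bar p_j$, by at most $e^\xi$. By (3), $e^\xi-1\le\xi e^\xi\le\frac65\xi$. Feasibility of $x$ and the definition of $\gamma(x)$ give $\lambda_jg_j/C_j\le\beta/2$. Therefore

$$(\bar p^{\,n}_j-\bar p^{\,n-1}_j)\,g_j\le\tfrac35\beta\,\bar p^{\,n-1}_jb_{n,j}.$$

Summing over $n$ and $j$ gives

$$(\bar p^{\,N}-p^0)\cdot g\le\tfrac35\beta B.\tag{9}$$

*Step 3: sum over $x$.* By (2), each of the three resource types contributes at most $v_{ns}/18$ to $p^0\cdot a_{ns}$. Hence $p^0\cdot g\le W(x)/6$. Sum (8) over the schedules of $x$ and apply (9):

$$W(x)\le\sum_nu_n+\tfrac15W(x)+\tfrac{18}{25}\beta B.$$

The value of a granted schedule is its utility plus its payment, so $\sum_nu_n+B=ALG+R$. Since $\beta\ge2\ln6>\frac{25}{18}$, we obtain $\frac45W(x)\le\frac{18}{25}\beta\,(ALG+R)$, as required. ∎

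*Proof of Corollary 1.* We first show that $R\le ALG/9$. For Algorithm 2, $R=0$.

Suppose the allocation of Algorithm 1 uses no cancellation. If a granted schedule uses a resource, the load of that resource has never decreased, so its price equals its peak price. For a power resource, the opposite direction has nonpositive load and costs at most its initial price. By (5), the discount on a granted schedule of value $v$ is thus at most

$$\frac{L_d}6\sum_tb_{n,(c,t)}+\frac{L_c}6\sum_tb_{n,(d,t)}.$$

The two sums are equal by (1), so (2) bounds this by $v/18+v/18=v/9$.

Theorem 1 now gives $W(x)\le\beta\,ALG$. If $\gamma(x)\le1$, then $\beta\le\alpha$, which proves (a). For any feasible $x$, (1) shows that $g_{(c,t)}$ and $g_{(d,t)}$ are at most $g_{(e,t)}\le\hat E$. Hence $\gamma(x)\le\hat E/\min\{\hat P_c,\hat P_d\}$, which proves (b). ∎
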